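# Three Labels Are Easier than Two: Parameter Space Exploration in Bandit Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that explores in parameter space submits a policy and sees only its reward. For convex losses, this costs a factor polynomial in the number of parameters. We ask what it costs in linear classification, where the reward indicates whether a hidden example was labeled correctly. The answer depends on the number of labels. With three or more labels and one-versus-all margin $\gamma$, a simple random search makes a bounded number of mistakes on any sequence. For a fixed number of labels, the optimal dimension-free bound over $T$ rounds is $\gamma^{-4}$ up to a factor $\log T$, compared with $\gamma^{-2}$ for exploration in action space. With two labels, the optimal number of mistakes grows as $T^{1-\tilde\Theta(\sqrt\gamma)}$, whatever policies the learner uses. In particular, adding an action that is always wrong can make black-box policy search exponentially faster.

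## 1 Introduction

Model-free policy search methods differ in how much of an interaction they inspect. Action space methods such as REINFORCE (Williams, 1992) record the state and the action, and use the Jacobian of the policy to assign credit. Parameter space methods (Salimans et al., 2017; Mania et al., 2018), in their basic form, perturb the policy and record only the reward.

Vemula, Sun and Bagnell (2019) compared the two families as zeroth-order optimizers. In their bounds for online linear regression and for stationary points, exploration in parameter space pays a polynomial factor in the parameter dimension. Their first experiment treats digit recognition as a contextual bandit that rewards correct labels. This objective is not convex, and a stationary point may classify poorly, so neither analysis bounds the classification error. This leads us to ask: *Can a learner that sees only rewards find an accurate linear classifier at polynomial cost?*

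For learners that see the examples, the problem is well studied (Kakade et al., 2008). Beygelzimer et al. (2019) give a mistake bound of $O(K/\gamma^2)$ for $K$ labels under one-versus-all separability. For learners that do not, the closest work concerns evolvability (Valiant, 2009), which with two labels and i.i.d. data is equivalent to learning from correlational statistical queries (Feldman, 2008). Feldman (2011) proved that learning conjunctions of $k$ out of $n$ variables to error $2^{-k}/6$ in that model has complexity $(n/8k)^{\Omega(k)}$. This bound is quasi-polynomial in the inverse margin and inverse error. He also showed that large-margin halfspaces become easy if the zero-one loss is replaced by a suitable nonlinear loss. Dagan and Feldman (2020) proved exponential lower bounds for large-margin halfspaces, but for non-adaptive queries.

We show that the loss need not be changed if there is a third label. Among three real scores, two have the same sign. A random comparison between two such labels gives an update that is, in expectation, orthogonal to the current parameter and positively correlated with the target. This is all that the Perceptron analysis needs. To our knowledge, it gives the first polynomial distribution-free guarantee for large-margin linear classification from zero-one rewards alone.

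With two labels, the scores can have opposite signs, and we show that no other method recovers the guarantee. We determine the exponent of $T$ up to a factor $\log(1/\gamma)$. For i.i.d. data, reaching error $\epsilon\le\gamma^3$ takes $\epsilon^{-\tilde\Theta(1/\sqrt\gamma)}$ samples. This replaces the quasi-polynomial lower bound above by an exponential one, with a nearly matching algorithm.

In summary, for fixed $K$, small one-versus-all margin $\gamma$, unrestricted dimension and $T\ge\gamma^{-4}$, the optimal number of mistakes obeys the following bounds up to constants.

| Exploration | Lower bound | Upper bound |
|---|---|---|
| Action space (known) | $\gamma^{-2}$ | $\gamma^{-2}$ |
| Parameter space, $K\ge3$ | $\gamma^{-4}$ | $\gamma^{-4}\log T$ |
| Parameter space, $K=2$ | $\gamma^2\,T^{1-C\sqrt\gamma\log(1/\gamma)}$ | $T^{1-\sqrt\gamma/16}$ |

## 2 Problem Setup

### 2.1 Black-Box Bandit Classification

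Nature fixes a sequence of unit vectors $s_1,\dots,s_T\in\mathbb R^b$, called contexts, and labels $y_1,\dots,y_T\in[K]$. A policy is any map from contexts to labels, possibly randomized. In round $i$, a *black-box learner* names a *predictor* $\hat\pi_i$ and a *probe* $\pi_i$. It then observes only the reward
$$R_i=\mathbf 1\{\pi_i(s_i)=y_i\}.$$
It never sees the context, the label or the action taken. We measure the expected number of mistakes,
$$M_T=\mathbb E\sum_{i=1}^T\mathbf 1\{\hat\pi_i(s_i)\ne y_i\}.$$

This follows Vemula et al., who execute a perturbed parameter and evaluate the unperturbed one. Section 3.3 also treats the case where probes are charged. Methods that collect statistics of the contexts, or run two probes on the same example, are outside the model.

Our upper bounds hold for every fixed sequence, and our lower bounds hold already for i.i.d. sequences. For i.i.d. data, a uniformly chosen predictor among $\hat\pi_1,\dots,\hat\pi_T$ has expected error $M_T/T$.

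### 2.2 Separability

Let $0<\gamma\le1$, and let $w=(w^1,\dots,w^K)\in\mathbb R^{Kb}$ satisfy $\|w\|\le1$. We use the two notions of Beygelzimer et al. (2019), rescaling their strong margin by a factor of two. The vector $w$ separates the sequence with margin $\gamma$

- *strongly* if $\langle w^{y_i},s_i\rangle\ge\gamma$ and $\langle w^k,s_i\rangle\le-\gamma$ for all $i$ and all $k\ne y_i$;
- *weakly* if $\langle w^{y_i}-w^k,s_i\rangle\ge\gamma$ for all $i$ and all $k\ne y_i$.

For $K=2$, both are ordinary linear separability, up to a constant factor in $\gamma$.

## 3 Three or More Labels

### 3.1 Exploration in Parameter Space

The learner keeps $\theta=(\theta^1,\dots,\theta^K)\in\mathbb R^d$, where $d=Kb$. On a context $s$, label $k$ has score $u_k=\langle\theta^k,s\rangle$. The labels fall on two *sides*, $\{k:u_k>0\}$ and $\{k:u_k\le0\}$. A label is *isolated* if it is alone on its side. When $K\ge3$, at most one label is isolated.

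For distinct labels $k,l$ with $u_ku_l\ge0$, define the unit vector
$$\Delta_{kl}=\frac{|u_l|\,e_k-|u_k|\,e_l}{\sqrt{u_k^2+u_l^2}}\otimes s\ \in\mathbb R^d .$$
If both scores vanish, set $\Delta_{kl}=2^{-1/2}(e_k-e_l)\otimes s$. Given a perturbation $z\in\mathbb R^d$, the *duel* between $k$ and $l$ returns $k$ if $\langle z,\Delta_{kl}\rangle>0$, and $l$ otherwise. The winner is thus the label whose score gains more, relative to its magnitude, when $\theta$ moves to $\theta+z$.

> **Algorithm 1: Random Search with Duels**
>
> Initialize $\theta_1=0$. For $i=1,\dots,T$:
> 1. The predictor returns the isolated label under $\theta_i$, or label 1 if there is none.
> 2. Draw $z_i\sim\mathcal N(0,I_d)$ and a uniformly random ordering of the labels.
> 3. The probe takes the first non-isolated label $k$ in the ordering and the next label $l$ on the same side. It returns the winner of their duel.
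> 4. Observe $R_i$ and set $\theta_{i+1}=\theta_i+R_iz_i$.

Steps 1 and 3 describe policies, which the learner specifies without knowing $s_i$. Step 4 has the form of the one-point update of Flaxman et al. (2005): a perturbation is kept exactly when it is rewarded. The difference lies in the probe, which is built so that the expected update is orthogonal to $\theta_i$.

### 3.2 Exploration in Action Space

A learner that sees $s_i$ knows the Jacobian of the scores. It can randomize its action and update the corresponding block of $\theta$ along $\pm s_i$. Beygelzimer et al. (2019) show that such an algorithm makes at most $(K-1)/\gamma^2$ expected mistakes under strong separability, for every $K\ge2$. The order $\gamma^{-2}$ is necessary for fixed $K$, since nature can present $\lfloor1/(K\gamma^2)\rfloor$ orthogonal contexts with random labels.

### 3.3 Analysis

Our first bound needs no separability assumption. For $\|w\|\le1$, define the hinge loss
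$$\ell_i=\max\Big\{0,\ 1-\frac{\langle w^{y_i},s_i\rangle}\gamma,\ \max_{k\ne y_i}\Big(1+\frac{\langle w^k,s_i\rangle}\gamma\Big)\Big\}.$$
It vanishes if $w$ separates strongly with margin $\gamma$.

**Theorem 1.** *Let $K\ge3$. For every sequence, every $\gamma$ and every $\|w\|\le1$, Algorithm 1 satisfies*
$$M_T\le\frac{\pi Kd}{2\gamma^2}+5\sum_{i=1}^T\ell_i .$$
*If it probes and updates only with probability $p$ in each round, independently, the bound holds with the first term divided by $p$.*

On strongly separable data, the bound exceeds that of Section 3.2 by a factor $O(d)$. If every executed action is charged, the learner can run the probe with probability $p$ and the predictor otherwise. Optimizing $p$ then gives $O(\sqrt{KdT}/\gamma)$ wrong actions.

Random features remove the dimension and handle weak separability. A *feature of order $D$* is
$$g(s)=\prod_{a=1}^j\operatorname{sign}\langle\omega_a,s\rangle,$$
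where $j$ is uniform on $\{0,\dots,D\}$ and the $\omega_a$ are independent standard Gaussian vectors. Let $\Phi_{D,N}(s)=N^{-1/2}(g_1(s),\dots,g_N(s))$ collect $N$ independent features. This unit vector is computed inside the policy.

**Theorem 2.** *Let $K\ge3$. Given $\gamma$ and $T$, there are black-box learners with the following guarantees in every dimension.*

*(a) Under strong separability, $M_T=O\big(K^2\gamma^{-4}\log(KT)\big)$.*

*(b) Under weak separability, $M_T\le K^6\,(2/\gamma)^{O(\log(2/\gamma))}\log(KT)$.*

For fixed $K$, part (a) is optimal up to the logarithm.

**Theorem 3.** *Let $K\ge3$, and let $b\le1/(K\gamma^2)$ exceed a constant depending on $K$. For every black-box learner, some i.i.d. sequence in $\mathbb R^b$ with strong margin $\gamma$ forces*
$$M_T\ge\tfrac14\min\big\{T,\ \lfloor b^2/(64K^3)\rfloor\big\}.$$

Taking $b=\lfloor1/(K\gamma^2)\rfloor$ gives order $\gamma^{-4}$. Hiding the contexts therefore squares the dimension-free mistake bound, up to the logarithm.

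## 4 Two Labels

In this section the labels are $\pm1$.

### 4.1 Exploration in Parameter Space

A duel needs two scores of the same sign, which is no longer automatic. We enforce it by using nonnegative quadratic forms as scores.

> **Algorithm 2: Random Search with Nonnegative Scores**
>
> Set $D=\lfloor(\log_2T)/32\rfloor$ and $N=256^D$, and draw $\Phi=\Phi_{D,N}$. Represent a context by the matrix $\Phi(s)\Phi(s)^\top$, a unit vector in $\mathbb R^{N^2}$. Let $\mathcal C$ be the cone of pairs $(\theta^+,\theta^-)$ of symmetric positive semidefinite matrices.
>
> Initialize $\theta_1=0$. For $i=1,\dots,T$:
> 1. The predictor returns $y$ with probability $p_y=u_y/(u_++u_-)$, or $1/2$ if both scores vanish.
> 2. Draw $z_i\sim\mathcal N(0,I_{2N^2})$. The probe returns the winner of the duel between the two labels.
> 3. Observe $R_i$, and let $\theta_{i+1}$ be the Euclidean projection of $\theta_i+R_iz_i$ onto $\mathcal C$.

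### 4.2 Analysis

The comparator must now be nonnegative too, so it can only make the wrong label's score small relative to the right one. We use a squared Chebyshev polynomial, in the spirit of one-sided polynomial approximation (Kanade and Thaler, 2014).

**Theorem 4.** *On every two-label sequence with strong margin $\gamma$, Algorithm 2 satisfies $M_T\le288\,T^{1-\sqrt\gamma/16}$.*

This slow rate is nearly the best possible.

**Theorem 5.** *There are constants $C,\gamma_0>0$ such that the following holds for all $\gamma\le\gamma_0$ and $T\ge1$, in some dimension $b=O(\gamma^{-1}+\gamma^{-1/2}\log T)$. For every black-box learner, some i.i.d. two-label sequence with strong margin $\gamma$ forces*
$$M_T\ge\frac{\gamma^2}8\,T^{1-C\sqrt\gamma\ln(1/\gamma)}.$$

The proof bounds the error of each individual predictor, so it also applies to a learner judged only on its final output. It covers charged probes by taking $\hat\pi_i=\pi_i$. In dimension $O(1/\gamma)$, the error remains $\Omega(\gamma^2)$ for $\exp(\Omega(1/\sqrt\gamma))$ rounds. Hence no bound of the form $\mathrm{poly}(b,1/\gamma)\,T^{1-c}$ holds with a fixed $c>0$.

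Now add a third action that is never correct. After appending a constant coordinate to the contexts, the same data have strong margin $\gamma/2$ with $K=3$. Theorem 1 then gives $O(b/\gamma^2)$ mistakes in total.

## 5 Conclusion

With three or more strongly separable labels, parameter space exploration learns at polynomial cost, as it does for convex losses. With two labels its cost is exponential in $1/\sqrt\gamma$, up to logarithms in the exponent. Action space exploration shows no such transition.

We leave open the factor $\log T$ in Theorem 2(a), the factor $\log(1/\gamma)$ between Theorems 4 and 5, and whether Theorem 2(b) can be made polynomial. Our probes are nonlinear policies, and we do not know whether linear classifiers would suffice as probes.

## Appendix A. Proof of Theorem 1

We first compute the effect of one duel.

**Lemma 6.** *Fix $\theta$, an example $(s,y)$, and a label $l\ne y$ with $u_yu_l\ge0$. Let $R$ be the reward of the duel between $y$ and $l$, with $z\sim\mathcal N(0,I_d)$. Then*
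$$\mathbb ER=\tfrac12,\qquad \mathbb E[Rz]=\frac{\Delta_{yl}}{\sqrt{2\pi}},\qquad \mathbb E\|\theta+Rz\|^2=\|\theta\|^2+\frac d2 .$$

*Proof.* Since $\Delta_{ly}=-\Delta_{yl}$, we have $R=\mathbf 1\{\langle z,\Delta_{yl}\rangle>0\}$ almost surely, in either order of the duel. The first two identities follow because $\Delta_{yl}$ is a unit vector. The symmetry $z\mapsto-z$ gives $\mathbb E[R\|z\|^2]=d/2$. Finally, $u_yu_l\ge0$ implies $|u_l|u_y-|u_y|u_l=0$, so $\langle\theta,\Delta_{yl}\rangle=0$ and the cross term vanishes. ∎

The rest follows the Perceptron argument of Novikoff (1962).

*Proof of Theorem 1.* Set $R_i=0$ in rounds without a probe. Let $\mathbb E_i$ denote expectation given the past, and put $q_i=\mathbb E_iR_i$.

If $y_i$ is isolated, it is not in the duel and $q_i=0$. Otherwise, let $n_i\in\{K-1,K\}$ be the number of non-isolated labels. The first duelist is uniform among these, and the second is uniform among the other labels on its side. Each therefore equals $y_i$ with probability $1/n_i$, and $q_i=p/n_i$. In both cases, a duel involving $y_i$ takes place with probability $2q_i$.

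A mistake implies that $y_i$ is not isolated. Writing $S=\mathbb E\sum_iq_i$, we obtain
$$M_T\le KS/p,\qquad q_i\le p/(K-1).\tag{1}$$

Each $\Delta_{y_il}$ has the form $(\alpha e_{y_i}-\beta e_l)\otimes s_i$ with $\alpha,\beta\ge0$ and $\alpha^2+\beta^2=1$. Hence
$$\langle\Delta_{y_il},w\rangle\ge(\alpha+\beta)\gamma(1-\ell_i)\ge\gamma(1-\sqrt2\,\ell_i).$$
Lemma 6 now gives
$$\mathbb E_i\langle\theta_{i+1}-\theta_i,w\rangle\ge\sqrt{2/\pi}\,\gamma q_i(1-\sqrt2\,\ell_i),\qquad \mathbb E_i\|\theta_{i+1}\|^2=\|\theta_i\|^2+dq_i .$$
Sum over $i$ and use $\mathbb E\langle\theta_{T+1},w\rangle\le(\mathbb E\|\theta_{T+1}\|^2)^{1/2}=\sqrt{dS}$. This yields
$$S-\frac{\sqrt2\,p}{K-1}\sum_i\ell_i\le\sqrt{\frac{\pi dS}{2\gamma^2}}\le\frac S2+\frac{\pi d}{4\gamma^2}.$$
Solve for $S$ and apply (1). The result follows since $2\sqrt2K/(K-1)<5$. ∎

## Appendix B. Proof of Theorem 2

For a nonzero $a\in\mathbb R^b$ and a unit vector $s$, the Gaussian sign identity reads
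$$\tau_a(s):=\mathbb E_\omega\big[\operatorname{sign}\langle\omega,a\rangle\operatorname{sign}\langle\omega,s\rangle\big]=\frac2\pi\arcsin\frac{\langle a,s\rangle}{\|a\|}.$$
So $\tau_a(s)\in[-1,1]$ has the sign of $\langle a,s\rangle$, and $|\tau_a(s)|\ge2|\langle a,s\rangle|/(\pi\|a\|)$. The next lemma is a bounded version of the product features of Kar and Karnick (2012).

**Lemma 7.** *Let $P(s)$ be a polynomial of degree at most $D$ in finitely many functions $\tau_a(s)$. Suppose its coefficients have absolute sum at most $B/(D+1)$. There is a vector $v$ with $\|v\|\le B$, depending only on $P$ and the draw of $\Phi=\Phi_{D,N}$, with the following property. For each fixed $s$, $\langle v,\Phi(s)\rangle$ is an average of $N$ i.i.d. variables in $[-B,B]$ with mean $P(s)$.*

*Proof.* Consider a feature $g$ generated by $j$ and $\omega_1,\dots,\omega_j$. In each degree-$j$ monomial of $P$, replace $\tau_{a_1}\cdots\tau_{a_j}$ by $\prod_{r=1}^j\operatorname{sign}\langle\omega_r,a_r\rangle$. Let $c$ be $D+1$ times the sum of these terms with their coefficients. Then $|c|\le B$, and independence gives $\mathbb E[c\,g(s)]=P(s)$. Take $v=N^{-1/2}(c_1,\dots,c_N)$. ∎

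We also need a polynomial for the intersection of two halfspaces. The construction is a variant of that of Beigel et al. (1995), used with margins by Klivans and Servedio (2008) and Beygelzimer et al. (2019).

**Lemma 8.** *Let $m\ge1$ and $\beta=4^{-m^2}/2$. There is a polynomial $P(t,t')$ of degree at most $4m$, with absolute coefficient sum at most $4e^8$, such that on $[-1,1]^2$:*

- *$P\ge\beta$ if $\min(t,t')\ge2^{-m}$;*
- *$P\le-\beta$ if $\min(t,t')\le-2^{-m}$.*

*Proof.* Let $A(t)=\prod_{j=0}^{m-1}(t+2^{-j})^2$ and $V(t)=A(t)+A(-t)$. Then $V(t)\ge A(|t|)\ge2^{-m(m-1)}$.

For $t\in[2^{-m},1]$, no factor of $A(-t)$ exceeds the corresponding factor of $A(t)$. The factor with $2^{-j-1}\le t\le2^{-j}$ is at least nine times smaller. So the ratio $A/V\in[0,1]$ is at least $0.9$ on $[2^{-m},1]$ and at most $0.1$ on $[-1,-2^{-m}]$.

Put $P=2A(t)A(t')-V(t)V(t')$. The ratio $P/(V(t)V(t'))$ is at least $0.62$ in the first case and at most $-0.8$ in the second. Finally, $P$ is a signed sum of the four products $A(\pm t)A(\pm t')$, and the coefficients of $A$ sum to at most $e^4$. ∎

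*Proof of Theorem 2.* (a) Apply Lemma 7 with $D=1$ to $P_k=\|w^k\|\tau_{w^k}$, obtaining vectors $v^k$ with $\|v^k\|\le2\|w^k\|$. Each $P_k(s_i)$ has the required sign and magnitude at least $2\gamma/\pi$.

Take $N=\lceil8\pi^2\gamma^{-2}\ln(2KT^2)\rceil$. By Hoeffding's inequality, with probability at least $1-1/T$, all $KT$ values $\langle v^k,\Phi(s_i)\rangle$ lie within $\gamma/\pi$ of their means. On this event, $(v^k/2)_k$ strongly separates the mapped sequence with margin $\gamma/(2\pi)$. Run Algorithm 1 on the mapped contexts and apply Theorem 1 with $d=KN$. The failure event adds at most one expected mistake.

(b) Let $m=\lceil\log_2(3/\gamma)\rceil$, $D=4m$ and $B=4e^8(D+1)$. Write $\tau_{kl}=\tau_{w^k-w^l}$, taken to be zero if $w^k=w^l$. Since $\|w^k-w^l\|\le\sqrt2$, we have $\tau_{kl}(s_i)\ge2^{-m}$ when $y_i=k$, and $\tau_{kl}(s_i)\le-2^{-m}$ when $y_i=l$.

Fix a triple $\{k,l,l'\}$. By Lemma 8, $P(\tau_{kl},\tau_{kl'})$ is at least $\beta$ on examples labeled $k$, and at most $-\beta$ on examples labeled $l$ or $l'$. Take $N=\lceil8B^2\beta^{-2}\ln(2K^3T^2)\rceil$. By Lemma 7 and Hoeffding's inequality, with probability at least $1-1/T$, all these polynomials are represented within $\beta/2$ on all examples. For every triple, the mapped examples with labels in that triple then have strong margin $\gamma'=\beta/(2\sqrt3B)$.

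Run one copy of Algorithm 1 per triple, and let a uniformly random copy probe and update in each round. Examples with labels outside a triple give its copy zero reward and leave it unchanged. By Theorem 1 with $p=1/\binom K3$, each copy makes $O(K^3N/\gamma'^2)$ expected mistakes on its own labels.

Predict a label that is returned by every triple containing it, if one exists, and label 1 otherwise. Such a label is unique because any two labels share a triple. A mistake thus requires a mistake by some triple containing $y_i$. The total is at most $1+O(K^6N/\gamma'^2)$, and $1/\gamma'=2^{O(m^2)}$. ∎

## Appendix C. Proof of Theorem 3

*Proof.* It suffices to treat $T\le b^2/(64K^3)$, since we may ignore later rounds. Assume $b$ is large enough that $\ln(4b^2)\le b/(16K^2)$, and condition on the learner's random seed.

Draw $Y_1,\dots,Y_b$ independently and uniformly from $[K]$. Each example is $(e_j,Y_j)$ with $j$ uniform. The vectors $w^k=\gamma\sum_j(2\cdot\mathbf 1\{Y_j=k\}-1)e_j$ give strong margin $\gamma$, and $\|w\|^2=Kb\gamma^2\le1$. A policy $\pi$ has accuracy
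$$A(\pi,Y)=\frac1b\sum_j\Pr[\pi(e_j)=Y_j],$$
where the probability is over the policy's randomization.

Consider a *clipped* experiment in which the reward probability is $A(\pi_i,Y)$ clipped to $[\frac1{2K},\frac3{2K}]$. Changing one $Y_j$ changes this probability by at most $1/b$. The Kullback–Leibler divergence is therefore at most $4K/b^2$ per round. For the reward sequence $R$, independence of the $Y_j$ and convexity of the divergence give
$$I(Y;R)\le\sum_jI(Y_j;R\mid Y_{-j})\le\frac{4KT}b\le\frac b{16K^2}.$$

Let $E$ be the set of pairs $(Y,R)$ for which some probe or predictor named along $R$ has $|A(\pi,Y)-1/K|>1/(2K)$. If $Y$ and $R$ were independent, Hoeffding's inequality would bound the probability of $E$ by $4Te^{-b/(2K^2)}\le e^{-b/(4K^2)}$. Data processing applied to the indicator of $E$ gives
$$\Pr(E)\le\frac{I(Y;R)+\ln2}{b/(4K^2)}\le\frac12$$
in the clipped experiment.

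Every pair outside $E$ has the same probability in the clipped and true experiments. So in the true experiment, with probability at least $1/2$, every predictor has accuracy at most $3/(2K)\le1/2$. Hence $\mathbb E\sum_i(1-A(\hat\pi_i,Y))\ge T/4$. Average over the seed and choose the worst $Y$. ∎

## Appendix D. Proof of Theorem 4

*Proof.* Let $\tau=\tau_{w^+}$, so that $y_i\tau(s_i)\ge2\gamma/\pi$. Put $q(t)=C_D(1+2t)$, where $C_D$ is the Chebyshev polynomial of degree $D$. Then $|q|\le1$ on $[-1,0]$. For $t\ge2\gamma/\pi$,
$$q(t)^2\ge\tfrac14(1+\sqrt\gamma)^{2D}\ge\Lambda:=4^{D\sqrt\gamma-1}.$$

The recurrence $C_{j+1}(x)=2xC_j(x)-C_{j-1}(x)$ bounds the absolute coefficient sum of $q$ by $7^D$. Lemma 7 therefore applies to $q(\pm\tau)$ with $B=16^D$, giving vectors $v_\pm$. Since $N=B^2$, each approximation error has second moment at most 1.

Take $\theta^*=(v_+v_+^\top,v_-v_-^\top)\in\mathcal C$, so that $\|\theta^*\|\le\sqrt2B^2$. On an example with label $y$, its scores satisfy
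$$u_y^*\ge\Lambda/2-\eta^2,\qquad u_{-y}^*\le2+2\eta'^2,$$
where $\eta,\eta'$ are the two approximation errors. Both scores are nonnegative, so
$$\langle\Delta_{y,-y},\theta^*\rangle=\frac{p_{-y}u_y^*-p_yu_{-y}^*}{\sqrt{p_+^2+p_-^2}}\ge p_{-y}u_y^*-u_{-y}^*\ge\frac\Lambda2p_{-y}-2-\eta^2-2\eta'^2 .$$
Here $p_{-y}$ is the probability of a mistake.

Projection onto a closed convex cone does not increase the norm. It also does not decrease the inner product with any element of the cone. Applying Lemma 6 with $d=2N^2$ conditionally on $\Phi$, and then averaging, we get
$$\frac{\Lambda M_T/2-5T}{\sqrt{2\pi}}\le\mathbb E\langle\theta_{T+1},\theta^*\rangle\le\sqrt2B^2\sqrt{N^2T}=\sqrt2B^4\sqrt T .$$
The choice of $D$ gives $B^4\le\sqrt T$ and $\Lambda\ge T^{\sqrt\gamma/16}/16$. Thus $M_T\le18T/\Lambda\le288\,T^{1-\sqrt\gamma/16}$. ∎

## Appendix E. Proof of Theorem 5

With two labels, the law of the reward depends only on the product of the label and the density. Following Feldman (2011), we make this signed density look constant although it is negative somewhere. We hide the target by random sign changes, as in Dagan and Feldman (2020), and turn a polynomial threshold into a linear one by lifting, as in Diakonikolas and Kane (2022). The main step is Lemma 10, which hides the target increasingly well at a fixed margin.

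Let $L=163$ and $\Omega=\{\omega\in[-\pi,\pi]:|\sin\omega|\ge1/L\}$. Throughout, $\mathbb E_x$ averages over independent uniform coordinates in $\{-L,\dots,L\}$, and $\mathbb E_\sigma$ averages over independent uniform signs.

**Lemma 9.** *For $\omega_1,\dots,\omega_r\in\Omega$ and any function $h$ with $|h|\le1$,*
$$\mathbb E_\sigma\Big|\mathbb E_x\Big[h(x)\prod_{a=1}^re^{\mathrm i\omega_a\sigma_ax_a}\Big]\Big|^2\le(3/4)^r .$$

*Proof.* The product equals $\sum_{S\subseteq[r]}\mathrm i^{|S|}\big(\prod_{a\in S}\sigma_a\big)f_S(x)$, where
$$f_S(x)=\prod_{a\in S}\sin(\omega_ax_a)\prod_{a\notin S}\cos(\omega_ax_a).$$
The left side of the claim is therefore $\sum_S|\mathbb E_x[hf_S]|^2$. The $f_S$ are orthogonal because each coordinate is symmetric. For $\omega\in\Omega$,
$$|\mathbb E\cos(2\omega x_a)|=\frac{|\sin((2L+1)\omega)|}{(2L+1)|\sin\omega|}\le\frac12 .$$
So $\mathbb Ef_S^2\le(3/4)^r$, and Bessel's inequality completes the proof. ∎

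Now take $4m$ blocks $x_j,\sigma_j$, each of length $n$. Let $t_j=\langle\sigma_j,x_j\rangle\in\mathbb Z$, and let $\|t\|_0$ count the nonzero entries of $t$.

**Lemma 10.** *For all $m,n\ge1$ there is a function $F:\mathbb Z^{4m}\to\mathbb R$ such that:*

1. *$F(0)=-1$; $F(t)=0$ if $0<\|t\|_0<m$; and $F(t)\ge0$ if $\|t\|_0\ge m$.*
2. *For every $|h|\le1$, the quantity $\xi_\sigma(h)=\mathbb E_x[h(x)(F(t)-1)]$ satisfies*
$$\big(\mathbb E_\sigma\xi_\sigma(h)^2\big)^{1/2}\le\zeta:=2\cdot81^m(3/4)^{nm}.$$

*Proof.* For an integer $a$, let $\psi(a)$ be the average of $e^{\mathrm i\omega a}$ over $\omega\in\Omega$. It is real, and $\psi(0)=1$. The complement of $\Omega$ occupies at most a $1/L$ fraction of $[-\pi,\pi]$. For $a\ne0$ the integral over the whole interval vanishes, so $|\psi(a)|\le1/(L-1)=1/162$. Hence
$$\mathbf 1\{a=0\}=\psi(a)+\rho(a),\qquad\rho(0)=0,\quad|\rho|\le1/162 .$$

For $A\subseteq[4m]$, the indicator that $\{j:t_j=0\}=A$ thus equals $\sum_{S\subseteq A}G_{A,S}(t)$, where
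$$G_{A,S}(t)=\prod_{j\notin A}\mathbf 1\{t_j\ne0\}\prod_{j\in S}\rho(t_j)\prod_{j\in A\setminus S}\psi(t_j).$$
Set $c_A=2$ for $A=[4m]$ and $c_A=1$ otherwise. Then
$$\mathbf 1\{\|t\|_0<m\}+\mathbf 1\{t=0\}=\sum_{|A|>3m}\ \sum_{S\subseteq A}c_AG_{A,S}(t)=G_1(t)+G_2(t),$$
where $G_1$ collects the terms with $|S|<m$ and $G_2$ collects the others. There are at most $3^{4m}=81^m$ terms. Define
$$F=1-G_1=\mathbf 1\{\|t\|_0\ge m\}-\mathbf 1\{t=0\}+G_2 .$$

Each term of $G_2$ has at least $m$ factors $\rho$. So $G_2$ vanishes when $\|t\|_0<m$, and $|G_2|\le2\cdot81^m162^{-m}\le1$ everywhere. This proves the first claim.

Each term of $G_1$ has at least $2m$ factors $\psi$. Write these as averages over frequencies in $\Omega$. Fix the frequencies, and fix $x_j,\sigma_j$ in the other blocks, whose factors are bounded by 1. Lemma 9 applies to the at least $2mn$ remaining coordinates. Averaging over the fixed variables by Jensen's inequality gives
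$$\mathbb E_\sigma\big(\mathbb E_x[hG_{A,S}]\big)^2\le(3/4)^{2mn}.$$
The triangle inequality in $L^2$ proves the second claim. ∎

*Proof of Theorem 5.* Let $n$ be the largest even integer with $15n^2L^2\gamma\le1$. For small enough $\gamma_0$, we have $n=\Theta(\gamma^{-1/2})$, $nL+1\le\gamma^{-1/2}$, and
$$81(nL+1)^4(3/4)^n\le e^{-n/4}/8.\tag{2}$$
Set $m=1+\lfloor4\ln T/n\rfloor$, and take $F$ from Lemma 10.

*The instances.* The law of $t$ under uniform $x$ does not depend on $\sigma$. Neither, then, do $Z=\mathbb E_x|F(t)|$ and $\epsilon=\Pr_x[t=0]$. In instance $\sigma$, draw $x$ with density $|F(t)|/Z$ relative to the uniform law. The label is $y=\operatorname{sign}F(t)$, and the context is $s=\tilde s/\|\tilde s\|$, where
$$\tilde s=(x_1x_1^\top,\dots,x_{4m}x_{4m}^\top,\sqrt m).$$
Its dimension is $4mn^2+1=O(\gamma^{-1}+\gamma^{-1/2}\log T)$.

Let $\tilde w=(\sigma_1\sigma_1^\top,\dots,\sigma_{4m}\sigma_{4m}^\top,-\sqrt m/2)$. Then $\langle\tilde w,\tilde s\rangle=\sum_jt_j^2-m/2$, so Lemma 10 gives $y\langle\tilde w,\tilde s\rangle\ge m/2$ on the support. Also $\|\tilde s\|^2\le5mn^2L^4$ and $\|\tilde w\|^2\le5mn^2$. The vectors $w^\pm=\pm\tilde w/(\sqrt2\|\tilde w\|)$ therefore have strong margin at least $1/(10\sqrt2n^2L^2)\ge\gamma$.

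*The negative mass.* Each $t_j$ is distributed as the difference of two i.i.d. variables taking $nL+1$ values. By Cauchy–Schwarz, $\Pr[t_j=0]\ge1/(nL+1)$, so $\epsilon\ge(nL+1)^{-4m}$. By (2) and the choice of $m$,
$$T\zeta/\epsilon\le2T(e^{-n/4}/8)^m\le1/4 .$$
Lemma 10 with $h=1$ gives $\mathbb E_xF\ge1-\zeta$. Thus $Z=\mathbb E_xF+2\epsilon\ge1+\epsilon$, and $1-1/Z\ge\epsilon/2$.

*The coupling.* Identify a policy with its mean action $h(x)\in[-1,1]$. Its accuracy in instance $\sigma$ is
$$\frac12+\frac{\mathbb E_xh+\xi_\sigma(h)}{2Z}.\tag{3}$$
Draw $\sigma$ uniformly. Consider a reference run in which a probe $h$ is rewarded with probability $\frac12+\mathbb E_xh/(2Z)$. This run is independent of $\sigma$. Couple it to the true run by using the same learner seed and the same uniform variables to generate rewards.

By (3) and Lemma 10, the runs first differ in any given round with probability at most $\zeta/2$. For the same reason, each reference predictor has expected error at least $(1-1/Z-\zeta)/2$ in instance $\sigma$. The true predictor in round $i\le T$ therefore has expected error at least
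$$\frac{1-1/Z-\zeta}2-\frac{(i-1)\zeta}2\ge\frac{\epsilon/2-T\zeta}2\ge\frac\epsilon8 .$$
Summing over rounds, some $\sigma$ has
$$M_T\ge\frac T8(nL+1)^{-4m}\ge\frac{\gamma^2}8\,T^{1-16\ln(nL+1)/n}.$$
Since $16\ln(nL+1)/n\le C\sqrt\gamma\ln(1/\gamma)$ for an absolute constant $C$, the theorem follows. ∎
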